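\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\Q{\mathcal{Q}}
\def\dd{\boldsymbol{d}}
\def\yy{\boldsymbol{y}}
\def\eps{\varepsilon}
\def\bt{\bar\tau}
\def\gmax{g^{\max}}
\def\gave{g^{\operatorname{ave}}}
\def\Pmax{\textup{P}$^{\max}_{\textup{return}}$}
\def\Pave{\textup{P}$^{\operatorname{ave}}_{\textup{return}}$}

\title{Scheduling a fleet of returning shuttles\\ in time polynomial in its size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Users reach a terminal according to a known demand and are carried away by $S$ shuttles, each of which comes back after a fixed time. How fast can one find a schedule whose waiting time is nearly minimal? Daudet and Meunier gave an algorithm exponential in $S$ for the maximum waiting time, and left the average waiting time open. In their computational model, we solve both problems up to an additive error, for an arbitrary demand, in time linear in $S$ and polynomial in the inverse of the error. Under their assumption on the demand, we get a $(1+\eps)$-approximation in time $S^{O(1)}+\eps^{-O(\min(S,K))}$, where $K$ is a constant bound on the number of trips of a shuttle and the exponent of $S$ is absolute. When all data are part of the input, minimizing the maximum waiting time is strongly NP-hard, and an exponent of order $\min(S,K)$ is needed for general demands unless the Exponential Time Hypothesis fails.
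\end{abstract}

\maketitle

\section{Introduction}

A freight terminal can often forecast the arrivals of its customers, but can change neither these arrivals nor the size of its fleet. The timetable is then the only way to reduce the queue. Motivated by the Channel Tunnel, Daudet and Meunier~\cite{DM} modeled this situation with $S$ shuttles of finite capacity whose loading time is proportional to their load.

When each shuttle is used once, they gave polynomial approximation schemes for the maximum and for the average waiting time. The case of shuttles that return to the terminal is harder. For the maximum waiting time, and an arrival rate bounded away from zero, their Theorem~3 reaches an additive error $O(S^2/M)$ in time $O(\beta^{3S}M^{3S+2})$, where $\beta$ is a constant and $M$ is any positive integer. For the average waiting time they left three questions open: whether an optimal solution exists, whether finitely many departures suffice, and whether there is an approximation scheme.

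Related dispatching problems go back to Newell~\cite{Newell} and, with returning vehicles, to Hurdle~\cite{Hurdle}; see also Fan~\cite{Fan}. These works mostly describe the timetable by a continuous dispatching rate. In batch scheduling, polynomial algorithms are known for equal-length jobs with release dates on a single machine~\cite{Baptiste}, and on several machines when the duration of a batch does not depend on its content~\cite{CKS}. The difficulty here comes from having both several shuttles and loading times that depend on the loads. We know of no result for this case beyond those of~\cite{DM}.

We remove the exponential dependence on $S$, remove the assumption on the arrival rate, and answer the three questions positively. The degree of our first running time depends on the number of trips that a shuttle can make. Under the assumption of~\cite{DM}, a second algorithm confines this dependence to the accuracy, so that the degree in $S$ is absolute. A lower bound shows that the degree of the first algorithm has the right order for the maximum waiting time. These results are theoretical: the polynomials are large, and we report no experiments.

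The first algorithm is a dynamic program on a grid, like those of~\cite{DM}, and our grid of loads extends the one they use for step functions. The gain comes from building the schedule shuttle by shuttle instead of chronologically, a change of elimination order familiar from nonserial dynamic programming~\cite{BB}. The second algorithm rounds a linear program, with a halving procedure adapted from the necklace splitting algorithm of Alon and Graur~\cite{AG}. The lower bound lays out a clique instance on a grid, in the spirit of Marx~\cite{Marx}.

\section{Model}

\subsection{The problems}

We follow~\cite{DM}. There are $S$ shuttles of capacity $C>0$, all initially in the terminal. Users are infinitesimal, arrive during $[0,T]$ with $T>0$, and are assigned to departures in order of arrival. Loading $x$ users takes time $\nu x$, with $\nu\geq0$, and cannot begin before all of them are present. A shuttle is back at the terminal $\pi$ time units after leaving it. \emph{We assume throughout that $\pi>0$}, as in \cite[Theorem~3]{DM}. Problem \Pmax{} asks to minimize the maximum waiting time, and \Pave{} the average waiting time.

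\subsection{The demand}

The number of users arrived by time $t$ is $D(t)$, where $D\colon[0,T]\to\R_+$ is nondecreasing and upper semicontinuous. Write $\Lambda=D(T)>0$ and set $D(t)=\Lambda$ for $t>T$. The users are the points of $(0,\Lambda]$. User $y$ arrives at time $\bt(y)=\min\{t\geq0\colon D(t)\geq y\}$, so that
$$\bt(y)\leq t\iff y\leq D(t).$$
For $y<\Lambda$ let $\tau(y)=\inf_{y'>y}\bt(y')$, and let $\tau(\Lambda)=T$. The map $\bt$ is lower semicontinuous and $\tau$ is upper semicontinuous \cite[Lemma~2]{DM}.

Some statements use the following condition:
\begin{equation}\label{eq:alpha}
\text{there is $\alpha>0$ such that $D(t)-\alpha t$ is nondecreasing on $[0,T]$.}
\end{equation}
It follows from the hypothesis $\inf D'_+>0$ of \cite[Theorem~3]{DM}, as shown in the proof of Claim~4 there. Under~\eqref{eq:alpha}, the map $\bt$ equals $\tau$, is $(1/\alpha)$-Lipschitz, and goes from $0$ to $T$.

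\subsection{Mathematical model}

Departure $j\geq1$ occurs at time $d_j$ and carries the users $(y_{j-1},y_j]$, where $y_0=d_0=0$. Its load is $x_j=y_j-y_{j-1}$, and its loading starts at $\ell_j=d_j-\nu x_j$. If $j=(k-1)S+s$ with $1\leq s\leq S$, it is the departure of shuttle $s$ in \emph{round} $k$. The pair $(\dd,\yy)$ is a feasible solution if, for all $j\geq1$,
$$\begin{array}{rl@{\qquad}rl@{\qquad}rl}
\text{(i)}&x_j\leq C,&\text{(ii)}&x_j\geq0,&\text{(iii)}&d_{j-1}\leq d_j,\\[2pt]
\text{(iv)}&\lim_i y_i=\Lambda,&\text{(v)}&\bt(y_j)\leq\ell_j,&\text{(vi)}&d_j+\pi\leq\ell_{j+S}.
\end{array}$$
The objective functions are
$$\gmax=\max_{j\colon x_j>0}\big(d_j-\tau(y_{j-1})\big),\qquad
\gave=\frac1\Lambda\Big(\sum_jx_jd_j-\int_0^\Lambda\bt(y)\,dy\Big).$$
We write $OPT$, or $OPT(S)$, for the optimal value of the problem at hand. Once $y_j=\Lambda$, a solution can always be continued by empty departures, which we do not describe. The program displayed in~\cite{DM} imposes (iii) only for $j\leq S$. This makes no difference, since Section~\ref{sec:finite} shows that dropping (iii) altogether leaves $OPT$ unchanged.

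It is convenient to forget the order of the shuttles. A \emph{plan} is a partition of $(0,\Lambda]$ into finitely many intervals $(y,y']$ of length at most $C$, called \emph{batches}. Each batch has a departure time $d$ such that $\ell:=d-\nu(y'-y)\geq\bt(y')$, and is \emph{active} during $[\ell,d+\pi)$. The \emph{width} of a plan is the largest number of simultaneously active batches. Both objectives are defined for plans as above. If the nonempty departures of a solution are finitely many, they form a plan of width at most $S$, whether or not (iii) holds. The converse is also true.

\begin{claim}\label{claim:plan}
A plan with $n$ batches and width at most $S$ can be turned, in time polynomial in $n$, into a feasible solution whose nonempty departures are the first $n$ ones, without increasing $\gmax$ or $\gave$.
\end{claim}

\begin{proof}
Keep only the triple $(\ell_i,d_i,x_i)$ of each batch, and let
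$$A(t)=\sum_{i\colon\ell_i\leq t}x_i,\qquad B(t)=\sum_{i\colon d_i\leq t}x_i.$$
We have $A(t)\leq D(t)$ for all $t\geq 0$, and
\begin{equation}\label{eq:area}
\Lambda\,\gave=\int_0^\infty\big(D(t)-B(t)\big)\,dt.
\end{equation}
Suppose that $\ell_i<\ell_j$ and $d_j<d_i$, which forces $\nu>0$. Replace the two loading intervals by $[\ell_i,d_j]$ and $[\ell_j,d_i]$, with loads $(d_j-\ell_i)/\nu$ and $(d_i-\ell_j)/\nu$. These loads lie in $(0,x_i)$ and add up to $x_i+x_j$. Hence $A$ does not increase and $B$ does not decrease. The number of active triples at any time is unchanged, because it depends only on the multisets of the $\ell$'s and of the $d$'s.

After at most $n$ such exchanges, as in selection sort, the triples can be numbered so that both $(\ell_j)$ and $(d_j)$ are nondecreasing. Put $y_j=x_1+\dots+x_j$. Constraint (v) holds since $y_j\leq A(\ell_j)\leq D(\ell_j)$. If (vi) failed for $j$, the triples $j,\dots,j+S$ would all be active at time $\ell_{j+S}$. The solution is thus feasible, and $\gave$ has not increased by~\eqref{eq:area}. Finally, if $h$ is the maximum waiting time of the plan, then $B(\bt(y)+h)\geq y$ for every user $y$, both before and after the exchanges. Users now leave in order of arrival, so $y$ has left by time $\bt(y)+h$.
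\end{proof}

\subsection{Computational model}

Except in Theorem~\ref{thm:hard}, we use the model of~\cite{DM}. Arithmetic operations and evaluations of $D$, $\tau$, and $\bt$ have unit cost. The data $C,T,D,\nu,\pi$ are constants, on which the factors hidden in $O(\cdot)$ may depend. The variables are $S$ and the accuracy. A constant is \emph{absolute} if it depends on none of the data. Logarithms are in base $2$.

\section{Main results}

This section states the results. Only Corollary~\ref{cor:fptas} is proved here.

\subsection{The number of departures}

Set
$$K=2\left\lceil\frac T\pi\right\rceil+\left\lfloor\frac\Lambda S\Big(\frac1C+\frac{2\nu}\pi\Big)\right\rfloor+1,\qquad N=KS,\qquad H=T+K\pi+\nu\Lambda.$$
Both $K$ and $H$ are bounded independently of $S$.

\begin{proposition}\label{prop:finite}
Each of \Pmax{} and \Pave{} has an optimal solution with $d_N\leq H$, and every optimal solution satisfies $y_N=\Lambda$.
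\end{proposition}

For \Pmax{} this is a variant of \cite[Proposition~3]{DM}. For \Pave{} it settles the first two open questions.

\subsection{When the demand is arbitrary}

\begin{theorem}\label{thm:main}
For each of \Pmax{} and \Pave{}, every demand $D$, and every integer $M\geq2$, a feasible solution of value at most $OPT+O(1/M)$ can be computed in time
$$O\big(S\,M^{\min(S+3,\,7K)}\log M\big).$$
\end{theorem}

To reach the same error, \cite[Theorem~3]{DM} needs time $O\big(\beta^{3S}(S^2M)^{3S+2}\big)$, and it covers only \Pmax{} with an arrival rate bounded from below.

\begin{corollary}\label{cor:fptas}
Suppose that $\nu>0$ or that~\eqref{eq:alpha} holds. Then $OPT=\Omega(1/S)$ for both problems. Theorem~\ref{thm:main} with $M=\Theta(S/\eps)$ therefore gives a $(1+\eps)$-approximation in time polynomial in $S$ and $1/\eps$.
\end{corollary}

\begin{proof}
As $\gmax\geq\gave$, it suffices to bound $\gave$ for solutions with $y_N=\Lambda$. Every user waits during the loading, so $\Lambda\gave\geq\nu\sum_jx_j^2\geq\nu\Lambda^2/N$. Assume now~\eqref{eq:alpha}. The nonempty departures cut $[0,T]$ into at most $N+1$ intervals. On the one starting at $t'$ we have $D(t)-B(t)\geq D(t)-D(t')\geq\alpha(t-t')$. By~\eqref{eq:area} and convexity, $\Lambda\gave\geq\alpha T^2/(2N+2)$.
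\end{proof}

\subsection{When the fleet is large}

The degree of the polynomial in Corollary~\ref{cor:fptas} depends on $K$. This dependence disappears if a few more shuttles are allowed.

\begin{proposition}\label{prop:extra}
There is an absolute constant $c$ with the following property. For both problems, every demand, and every integer $M\geq2$, one can compute in time $O((SM)^c)$ a solution of value at most $OPT(S)+O(1/M)$ that is feasible for a fleet of $S+O(\sqrt{S\log M}+\log M)$ shuttles.
\end{proposition}

Under the hypothesis of \cite[Theorem~3]{DM}, the additional shuttles are not needed.

\begin{theorem}\label{thm:large}
There is an absolute constant $c$ with the following property. If~\eqref{eq:alpha} holds, then for both problems and every $\eps\in(0,1)$, a feasible solution of value at most $(1+\eps)OPT$ can be computed in time
$$O\big(S^{c}+\eps^{-c\min(S,K)}\big).$$
\end{theorem}

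\subsection{When all data are part of the input}

Consider instances in which $D$ is a step function given by the list of its jumps, $\nu=1$, and all numbers are integers written in unary. Let $n$ be the size of such an instance. The grid sizes and the error bound of Section~\ref{sec:dp} depend polynomially on the data, and $OPT\geq\Lambda/N$. The algorithm of Theorem~\ref{thm:main} thus finds a $(1+\eps)$-approximation in time $(n/\eps)^{O(\min(S,K))}$. For \Pmax{} this exponent is optimal up to a constant factor.

\begin{theorem}\label{thm:hard}
On these instances \Pmax{} is NP-hard, and it has no $(1+\eps)$-approximation in time polynomial in $n$ and $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$. Under the Exponential Time Hypothesis, it has none in time $F(S+K)\,(n/\eps)^{o(S+K)}$, for any computable function $F$.
\end{theorem}

We do not know whether such a lower bound holds for \Pave{}, or for demands satisfying~\eqref{eq:alpha}.

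\section{The number of departures}\label{sec:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We first study the relaxed problems in which (iii) is dropped. For a given $\yy$, it is best to use the earliest times
\begin{equation}\label{eq:early}
d_j=\max\big(\bt(y_j),\,d_{j-S}+\pi\big)+\nu x_j,
\end{equation}
where the second argument is omitted for $j\leq S$. Let $X_s$ be the total load of shuttle $s$. Its departure $j$ in round $k$ satisfies
\begin{equation}\label{eq:bounds}
(k-1)\pi\leq d_j\leq T+(k-1)\pi+\nu X_s.
\end{equation}
For $n\geq K$, let $\mathcal Y_n$ be the set of the $\yy$ that satisfy (i), (ii), and $y_j=\Lambda$ for $j\geq nS$. It is nonempty and compact. Each $d_j$ is a lower semicontinuous function of $\yy$. The same holds for $x_jd_j$, and for the function equal to $d_j-\tau(y_{j-1})\geq0$ when $x_j>0$ and to $0$ otherwise. Both objectives thus attain their minimum on $\mathcal Y_n$. Note also that, with $k_0=\lceil T/\pi\rceil$,
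\begin{equation}\label{eq:K}
K\pi>T+k_0\pi+\frac{\pi\Lambda}{CS}+\frac{2\nu\Lambda}S.
\end{equation}

Consider $\gmax$. Giving $\Lambda/S$ users to each shuttle in $\lceil\Lambda/(CS)\rceil$ rounds yields a value at most $T+\pi\Lambda/(CS)+\nu\Lambda/S$ by~\eqref{eq:bounds}. A nonempty departure after round $K$ yields a value at least $K\pi-T$, which is larger by~\eqref{eq:K}. So minimizers exist, and all of them lie in $\mathcal Y_K$.

Consider $\gave$. Let $\yy$ have finite value and satisfy $x_{j'}>0$ for some $j'>N$. We show that it can be strictly improved. Choose a shuttle $s$ with $X_s\leq\Lambda/S$. It has a departure $j$ with $x_j<C$ in a round $k$ such that $k_0<k\leq k_0+\lfloor\Lambda/(CS)\rfloor+1$. Increase $x_j$ and decrease $x_{j'}$ by a small $\theta>0$. The first $k_0$ rounds are unaffected. In the later rounds, the maximum in~\eqref{eq:early} is attained by its second argument, which is at least $k_0\pi\geq T$. Hence only departures of shuttle $s$ can be delayed, each by at most $\nu\theta$. The variation of $\sum_ix_id_i$ is thus at most
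$$\theta\big(d_j-d_{j'}+\nu X_s+\nu\theta\big)\leq\theta\Big(T+k_0\pi+\frac{\pi\Lambda}{CS}+\frac{2\nu\Lambda}S-K\pi+\nu\theta\Big),$$
which is negative for small $\theta$ by~\eqref{eq:K}.

This exchange maps $\mathcal Y_n$ to itself, so the minimum $v$ of $\sum_ix_id_i$ on $\mathcal Y_n$ is the same for all $n\geq K$. Now take any $\yy$ of finite value, and put $\theta_n=\Lambda-y_{nS}$. Then $n\pi\theta_n\leq\sum_{i>nS}x_id_i\to0$. For large $n$, all users beyond $y_{nS}$ fit into departure $nS+1$, whence
$$v\leq\sum_{i\leq nS}x_id_i+\theta_n(T+n\pi+\nu\Lambda).$$
In the limit, $v\leq\sum_ix_id_i$. Here too minimizers exist, and all of them lie in $\mathcal Y_K$.

By Claim~\ref{claim:plan}, restoring (iii) changes neither the optimal value nor the fact that it is attained. Every optimal solution is therefore optimal for the relaxed problem, and satisfies $y_N=\Lambda$. Take one, and give it the earliest times compatible with (iii), (v), and (vi). By induction on $j$, we have $d_j\leq T+(k-1)\pi+\nu y_j$ in round $k$. Thus $d_N\leq H$.
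\end{proof}

\section{When the demand is arbitrary}\label{sec:dp}

\subsection{The algorithm}

Put $\delta=1/M$, $\eta=C/M$, and $\gamma=(1+\lceil\nu C\rceil)\delta$. Note that $\gamma\geq\delta+\nu\eta$. Define
$$\Theta=\delta\Z\cap[0,H+(K+1)\gamma],\qquad
Y=\Big(\big(\{0\}\cup\{D(i\delta)\colon i\in\Z_+\}\big)+\eta\Z\Big)\cap[0,\Lambda].$$
Then $|\Theta|=O(M)$, $|Y|=O(M^2)$, and $0,\Lambda\in Y$. A \emph{grid solution} is a feasible solution with $y_N=\Lambda$ and $(d_j,y_j)\in\Theta\times Y$ for $j\leq N$. It is \emph{saturated} if, for each $j\leq N$, the number $y_j$ is the largest $y\in Y$ such that
\begin{equation}\label{eq:sat}
0\leq y-y_{j-1}\leq C\quad\text{and}\quad\max\big(\bt(y),\,d_{j-S}+\pi\big)+\nu(y-y_{j-1})\leq d_j,
\end{equation}
with the same convention as in~\eqref{eq:early}. Given $y_{j-1}$, $d_{j-S}$, and $d_j$, a binary search finds this element, or shows that there is none, in time $O(\log M)$.

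The algorithm returns a best saturated grid solution. Each objective is, up to constants, a sum or a maximum of terms depending only on $(y_{j-1},y_j,d_j)$. We can therefore use either of two dynamic programs. We run the first one if $S+3\leq7K$, and the second one otherwise.

\subsubsection*{Departure by departure}
The state after $j$ departures consists of $y_j$ and the last $S$ departure times (all of them if $j<S$). A transition chooses $d_{j+1}\geq d_j$ in $\Theta$ and computes $y_{j+1}$ from~\eqref{eq:sat}. After $N$ transitions we require $y_N=\Lambda$.

\subsubsection*{Shuttle by shuttle}
For $0\leq s\leq S$, let $V_s$ be the list of the $K$ pairs $(d_j,y_j)$ with $j=(k-1)S+s$ and $1\leq k\leq K$. We enumerate all possible lists $V_0$, whose first pair is $(0,0)$. For each of them we run a dynamic program whose state at stage $s$ is $V_s$. A transition from $V_{s-1}$ chooses the $K$ departure times of shuttle $s$ in $\Theta$, checks (iii), and computes the $K$ values $y_j$ from~\eqref{eq:sat}. This is possible because departure $j-1$ is listed in $V_{s-1}$ and departure $j-S$ belongs to shuttle $s$. A final state $V_S$ is accepted if $y_N=\Lambda$ and its first $K-1$ pairs are the last $K-1$ pairs of $V_0$.

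\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:grid}
There is a saturated grid solution of value at most $OPT+(K+1)\gamma$.
\end{lemma}

\begin{proof}
Take an optimal solution with $y_N=\Lambda$ and $d_N\leq H$. For $j$ in round $k\leq K$, put
$$\hat y_j=\min\{y\in Y\colon y\geq y_j\},\qquad\hat d_j=\delta\lceil d_j/\delta\rceil+k\gamma\in\Theta.$$
Constraints (ii), (iii), and (iv) clearly hold. The number $\min(\hat y_{j-1}+C,\Lambda)$ belongs to $Y$ and is at least $y_j$, which gives (i). Since $y_j\leq\hat y_j\leq y_j+\eta$, the new loads satisfy $\hat x_j\leq x_j+\eta$. For $t=\delta\lceil\bt(y_j)/\delta\rceil$, the number $D(t)$ belongs to $Y$ and is at least $y_j$. Hence $\bt(\hat y_j)\leq t\leq\bt(y_j)+\delta$. Constraints (v) and (vi) follow:
$$\bt(\hat y_j)+\nu\hat x_j\leq d_j+\delta+\nu\eta\leq\hat d_j,\qquad
\hat d_{j+S}-\hat d_j\geq d_{j+S}-d_j-\delta+\gamma\geq\pi+\nu\hat x_{j+S}.$$

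Keep the times $\hat d_j$, and define $y^*_1,\dots,y^*_N$ successively as the largest solutions of~\eqref{eq:sat}. We claim that $y^*_j$ exists and is at least $\hat y_j$. Assume this for $j-1$. If $\hat y_j\geq y^*_{j-1}$, then $\hat y_j$ satisfies~\eqref{eq:sat}, because the corresponding load is at most $\hat x_j$. Otherwise $y^*_{j-1}$ satisfies it, because $\bt(y^*_{j-1})\leq\hat d_{j-1}\leq\hat d_j$ and $\hat d_{j-S}+\pi\leq\hat d_j$. This proves the claim.

In the saturated solution $(\hat\dd,\yy^*)$, a user originally assigned to departure $j$ takes a departure of index at most $j$. This user leaves by time $\hat d_j\leq d_j+(K+1)\gamma$.
\end{proof}

The accepted sequences of transitions of either program are exactly the saturated grid solutions. By Lemma~\ref{lem:grid}, the output has value at most $OPT+O(1/M)$.

The first program has $O(N|Y||\Theta|^{S+1})$ transitions. It is used only when $S\leq7K=O(1)$, so it takes time $O(SM^{S+3}\log M)$. The second one considers at most $(|Y||\Theta|)^{K}$ lists $V_0$. For each of them there are $S$ stages, at most $(|Y||\Theta|)^K$ states per stage, and $|\Theta|^K$ transitions per state. It takes time $O(SM^{7K}\log M)$.\qed

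\section{When the fleet is large}\label{sec:large}

\subsection{The algorithm}

Consider the directed multigraph with vertex set $Y$ that has an arc $e=(y,y',d)$ from $y$ to $y'$ whenever
$$0<y'-y\leq C,\qquad d\in\Theta,\qquad d-\nu(y'-y)\geq\bt(y').$$
Its arc set $\A$ has size $O(M^5)$. Arcs are batches with a departure time, and $0$--$\Lambda$ paths are plans. A \emph{fractional plan} is a flow $f\in\R_+^\A$ of value $1$ from $0$ to $\Lambda$ such that
\begin{equation}\label{eq:lp}
\sum_{e\text{ active at }t}f_e\leq S\qquad\text{for all }t.
\end{equation}
It suffices to impose~\eqref{eq:lp} at the times when an arc becomes active. Define
$$\gmax(f)=\max_{e\colon f_e>0}\big(d-\tau(y)\big),\qquad
\gave(f)=\frac1\Lambda\Big(\sum_ef_e\,(y'-y)d-\int_0^\Lambda\bt\Big).$$
By Lemma~\ref{lem:grid}, some fractional plan has value at most $OPT+O(1/M)$.

The algorithm finds a fractional plan with this guarantee by linear programming. For $\gmax$, it tries every threshold on $d-\tau(y)$ and deletes the arcs above it. For $\gave$, it first rounds the costs to multiples of $M^{-3}$, which changes the cost of a path by $O(1/M)$. In both cases the linear programs have rational data of polynomial size. The algorithm then rounds the fractional plan by Lemma~\ref{lem:round} below, and applies Claim~\ref{claim:plan}.

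\subsection{Proofs of Proposition~\ref{prop:extra} and Theorem~\ref{thm:large}}

We use two lemmas, whose proofs are given in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:round}
A fractional plan can be turned into a plan of width $S+O(\sqrt{S\log M}+\log M)$ without increasing $\gmax$ or $\gave$. The running time is a polynomial in $S$ and $M$ of absolute degree.
\end{lemma}

\begin{lemma}\label{lem:stable}
Assume~\eqref{eq:alpha}. For both problems, all sufficiently large $S$, and all integers $r$ with $\sqrt S\leq r\leq S^{2/3}$, we have $OPT(S-r)\leq OPT(S)+O(r/S^2)$.
\end{lemma}

Proposition~\ref{prop:extra} follows at once from Lemma~\ref{lem:round}.

For Theorem~\ref{thm:large}, let $c_1,c_2$ be large constants, and suppose first that $S\geq c_2\eps^{-3}$. Apply Proposition~\ref{prop:extra} with $M=S^2$ to a fleet of $S-r$ shuttles, where $r=\lceil c_1\sqrt{S\log S}\rceil$. The plan it builds has width at most $S$, so Claim~\ref{claim:plan} gives a feasible solution for $S$ shuttles. The running time is a polynomial in $S$ of absolute degree. By Lemma~\ref{lem:stable} and Corollary~\ref{cor:fptas}, the value is at most
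$$OPT(S)+O(r/S^2)\leq\big(1+O(S^{-1/3})\big)OPT(S)\leq(1+\eps)OPT(S).$$

If $S<c_2\eps^{-3}$, we use Corollary~\ref{cor:fptas}, with $M=O(\eps^{-4})$. Since $\min(S+3,7K)\leq7\min(S,K)$, this takes time $O(\eps^{-32\min(S,K)})$.\qed

\section{When all data are part of the input}

\subsection{The reduction}

The lateness of a shuttle with respect to a reference timetable can store a number, and two consecutive shuttles interact by sharing users. We describe this mechanism as a nondeterministic machine.

There are $S$ integer registers in a row, all initially $0$. Three types of instruction act on one register $u$ and have an integer parameter $c$:
\begin{itemize}
\item \textsc{shift}: set $u\leftarrow u+c$;
\item \textsc{raise}: set $u\leftarrow\max(u,c)$;
\item \textsc{test}: fail unless $u\leq c$.
\end{itemize}
Two types act on a register $u$ and its right neighbor $v$. They have integer parameters $a_1\leq\dots\leq a_w$, with the conventions $a_0=-\infty$ and $a_{w+1}=+\infty$, and they begin by choosing $z\in\{0,\dots,w\}$:
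\begin{itemize}
\item \textsc{push}: set $(u,v)\leftarrow(\max(u,a_z)+z,\ v-z)$;
\item \textsc{pull}: set $(u,v)\leftarrow(u+z,\ v-z)$, then fail unless $v\leq a_{z+1}$.
\end{itemize}
A \emph{step} is a set of instructions of one type acting on disjoint registers, and a \emph{program} is a sequence of steps. It \emph{accepts} if some run, that is, some sequence of choices, never fails. Parameters are written in unary.

\begin{lemma}\label{lem:clique}
Given a graph $G$ and an integer $\kappa\geq2$, one can build in time polynomial in $|G|$ and $\kappa$ a program with $O(\kappa)$ registers and $O(\kappa)$ steps that accepts if and only if $G$ has a clique of size $\kappa$.
\end{lemma}

\begin{lemma}\label{lem:simul}
Given a program with $S$ registers and $L_0$ steps, one can build in polynomial time an instance with $S$ shuttles as in Theorem~\ref{thm:hard}, and positive integers $h$ (in unary) and $L\leq L_0+2$, with the following properties. We have $K\leq7L+1$. If the program accepts, then $OPT\leq h$. Otherwise $OPT\geq h+1/(LS)$.
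\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hard}}

By the two lemmas, a $(1+\eps)$-approximation with $\eps=1/(2LSh)$ decides whether $G$ has a clique of size $\kappa$. Here $S+K=O(\kappa)$, and $n/\eps$ is polynomial in $|G|$ and $\kappa$. The clique problem is NP-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $F(\kappa)|G|^{o(\kappa)}$ for any computable $F$~\cite{CHKX}. The theorem thus follows from the lemmas, which we now prove.

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
Instructions are monotone: with the same choices, smaller values lead to smaller values and cause no new failure. To implement an operation, it is therefore enough that its intended outcomes can be reached, and that every outcome without failure is componentwise at least an intended one.

We store a list of nonnegative \emph{entries} at known positions, the other registers being $0$. All entries will have known bounds, polynomial in $|G|$, and $w$ is taken large enough when it is not specified. The following operations use $O(1)$ instructions and registers.

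\smallskip
\emph{Erase.} A register known to be at most $c$ is reset by raising it to $c$ and shifting it by $-c$.

\emph{Add, or move left:} $(u,v)\mapsto(u+v,0)$. Push with all $a_i=0$, test that the right register is at most $0$, and raise it to $0$. The test forces $z\geq v$.

\emph{Guess:} $(0,0)\mapsto(z,w-z)$ for any $z\in\{0,\dots,w\}$. Push with all $a_i=0$, and shift the right register by $w$.

\emph{Move right:} $(u,0)\mapsto(0,u)$. The instructions of a guess give $(u+z,w-z)$. Test that the left register is at most $w$, which forces $w-z\geq u$, and erase it.

\emph{Apply a nondecreasing map} $\varphi\colon\{0,\dots,b\}\to\Z_+$. Up to a final shift, $\varphi(0)=0$. From $(0,v)$, proceed as for an addition, but with $w=b$ and $a_i=\varphi(i)$. The least outcome is $(v+\varphi(v),0)$. Move this entry right. Then pull with $w=\varphi(b)$ and $a_{z+1}=\max\{i\colon\varphi(i)\leq z\}$ for $z<w$. The condition $v+\varphi(v)-z\leq a_{z+1}$ holds exactly when $z\geq\varphi(v)$. After erasing the right register, the least outcome is $(\varphi(v),0)$.

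\emph{Copy} an entry $v\in\{0,\dots,b\}$. First produce $(0,(b+1)v)$. Pull with $w=b$ and $a_{z+1}=bz$ for $z<b$, which succeeds exactly when $z\geq v$. Shift the right register by $b$, obtaining $(b+1)v+(b-z)$, and apply $t\mapsto\lfloor t/(b+1)\rfloor$ to it. The least outcome is $(v,v)$.

\smallskip
Since entries can be moved both ways, any bounded sequence of these operations on a bounded list runs in $O(1)$ steps within $O(1)$ consecutive registers.

We may assume that $G$ is simple, nonempty, and without isolated vertices. Number the ordered pairs of adjacent vertices from $0$ to $m$, and label the vertices by distinct elements of $\{0,\dots,m\}$. Let $(\varphi_1(e),\varphi_2(e))$ be the pair numbered $e$. For $x\in\{0,\dots,m\}$, the \emph{token} $\langle x\rangle$ is the list $(x,m-x)$. Two consecutive entries $x$ and $m-e$, in either order, can be \emph{compared}: add them, test that the sum is at most $m$, and erase it. This checks $x\leq e$. We obtain three operations on tokens.

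\smallskip
\emph{Equality.} In $\langle x\rangle\langle e\rangle$, compare the two inner entries, then the two outer ones. This checks $x=e$ and deletes both tokens.

\emph{Duplication.} Guess $(m-e,e)$ between the entries of $\langle x\rangle$, and copy all four entries:
$$(x,\ x,\ m-e,\ m-e,\ e,\ e,\ m-x,\ m-x).$$
Compare the second entry with the third, and the sixth with the seventh. This forces $e=x$ and leaves $\langle x\rangle\langle x\rangle$.

\emph{Arbitrary maps.} Let $\varphi$ map $\{0,\dots,m\}$ to itself. Apply the nondecreasing maps $t\mapsto\varphi(t)+mt$ and $t\mapsto mt$ to the two entries of $\langle x\rangle$, add, and shift by $-m^2$. The result is $\varphi(x)$. Doing the same with $m-\varphi$ on a duplicate gives $\langle\varphi(x)\rangle$.

\smallskip
These operations yield a \emph{swap}. Between $\langle x\rangle$ and $\langle x'\rangle$, guess a token $\langle e\rangle$, and use duplications and maps to reach
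$$\langle x\rangle\,\langle\varphi_1(e)\rangle\,\langle\varphi_2(e)\rangle\,\langle\varphi_1(e)\rangle\,\langle\varphi_2(e)\rangle\,\langle x'\rangle.$$
Check the equality of the first two tokens and of the last two. This can succeed exactly when $x$ and $x'$ are adjacent vertices, and it leaves $\langle x'\rangle\langle x\rangle$.

The program guesses $\kappa$ tokens, each in its own band of $O(1)$ registers. For $i=1,\dots,\kappa$, it then swaps the tokens of bands $p$ and $p+1$, simultaneously for all $p<\kappa$ with $p\equiv i\pmod2$. Each swap returns the tokens to fixed positions in the bands, so simultaneous swaps use the same sequence of instructions. This pattern is the odd--even transposition sorting network \cite[Section~5.3.4]{Knuth}. It has $\binom\kappa2$ comparators and sorts the reversed sequence, so performing all its transpositions makes every two tokens meet. The program thus accepts if and only if there are $\kappa$ pairwise adjacent vertices.
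\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simul}]
We first normalize the program. Let \textsc{push} and \textsc{pull} also subtract $w$ from the new value of the left register, and compensate for this with a \textsc{shift}. Then delete all shifts. This is harmless if we subtract, from each parameter $c$ or $a_i$, the total earlier shift of the register with which it is compared. Let $W\geq1$ bound all remaining $|c|$, $|a_i|$, and $w$. No register ever exceeds $W$. We may therefore add a first step raising every register to $0$, and a last step testing that every register is at most $W$. Let $L$ be the resulting number of steps. In every run, all values lie in $[-LW,W]$.

\smallskip
\emph{The instance.} Put
$$U=6LSW,\quad C=U,\quad\nu=1,\quad h=5U,\quad\pi=(3S+10)U,\quad T=L(\pi+U).$$
For $j=(k-1)S+s$, let $t_j=(k-1)(\pi+U)+(3s+2)U$. The users of step $k$ depend on what happens to each register $s$ in that step:
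\begin{center}
\begin{tabular}{l|l}
no instruction&$U$ users at time $t_j-2U$\\
\textsc{raise}&$U$ users at time $t_j+c$\\
\textsc{test}&$U$ users at time $t_j-4U+c$\\
\textsc{push} on $s,s+1$&$U-w$ users at each of the times $t_j-2U$ and $t_{j+1}-2U$,\\
&and one unit of users at time $t_j+a_i$ for $i=1,\dots,w$\\
\textsc{pull} on $s,s+1$&$U-w$ users at each of the times $t_j-2U$ and $t_{j+1}-2U$,\\
&and one unit of users at time $t_{j+1}-4U+a_i$ for $i=1,\dots,w$
\end{tabular}
\end{center}
Each index $j$ has one \emph{main group}, of size $U$ or $U-w$. Since a step contains a single type of instruction, the main groups arrive in the order of their indices. The $w$ units of a \textsc{push} or a \textsc{pull} arrive strictly between its two main groups. We have $T\leq2L\pi$ and $\Lambda\leq LSU$, so $K\leq7L+1$.

Describe a solution by the offsets $p_j=\ell_j-t_j$ and $u_j=d_j-t_j-U$. The definition of $\ell_j$ and constraint (vi) read
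\begin{equation}\label{eq:net}
u_j-p_j=x_j-U,\qquad p_{j+S}-u_j\geq0.
\end{equation}
Call the solution \emph{regular} if departure $j$ carries the whole main group $j$, for every $j\leq LS$. For a \textsc{push} or a \textsc{pull}, departure $j$ then takes an amount $z\in[0,w]$ of the $w$ units, and departure $j+1$ takes the rest. Thus $x_j-U=z-w$ and $x_{j+1}-U=-z$, while all other loads equal $U$. In a regular solution of value at most $h+\xi$, constraint (v) and the bound on the waiting times imply
\begin{equation}\label{eq:box}
\begin{array}{ll@{\qquad}ll}
p_j\geq c&\text{(\textsc{raise})},&p_j\geq a_{\lceil z\rceil}&\text{(\textsc{push})},\\[2pt]
u_j\leq c+\xi&\text{(\textsc{test})},&u_{j+1}\leq a_{\lfloor z\rfloor+1}+\xi&\text{(\textsc{pull})}.
\end{array}
\end{equation}

\smallskip
\emph{From a run to a solution.} Take a run without failure. Define regular loads from its choices $z$, and let $u_j$ be the value of register $s$ after step $k$. Then $p_j$ is the value before the step, or its maximum with $c$ or $a_z$ as the instruction prescribes. So~\eqref{eq:net} and~\eqref{eq:box} hold with $\xi=0$. All offsets and parameters are at most $U/6$ in absolute value, which gives (iii). It also shows that users of departure $j$ arriving by time $t_j-U/2$ are present at time $\ell_j$, and that those arriving after $t_j-7U/2$ wait less than $h$. The remaining conditions are exactly those of~\eqref{eq:box}. Hence $OPT\leq h$.

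\smallskip
\emph{From a solution to a run.} Suppose that $OPT\leq h+\xi$ with $0\leq\xi<1/(LS)$. By Claim~\ref{claim:plan}, there is an optimal solution whose nonempty departures come first. The users of step $k$ arrive and leave within the window $(k-1)(\pi+U)+[0,(3S+9)U]$. These windows are disjoint and shorter than $\pi$. So no departure mixes two steps, and at most $S$ departures serve a given step. A step has at least $SU-SW>(S-1)U$ users. It is thus served by exactly the departures of round $k$, each with a load at least $U-SW$.

In a step without \textsc{push} or \textsc{pull}, all loads equal $U$, so departure $j$ carries exactly main group $j$. This gives $p_j\geq0$ in the first round and $u_j\leq W+1$ in the last one. By~\eqref{eq:net}, all offsets lie between $-LSW$ and $W+1+LSW\leq U/2$. Departure $j$ therefore carries only users who arrived in the open interval $(t_j-5U,t_j+U)$. Within a round, a group arriving at time $t_j-2U$ can thus use no departure other than $j$. Hence the solution is regular.

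View~\eqref{eq:net}, for the first $L$ rounds, as a linear system in the variables $p_j$, $u_j$, and $z$. Each variable occurs at most once with coefficient $1$ and at most once with coefficient $-1$, so the matrix is totally unimodular. Confine each variable to the interval between the floor and the ceiling of its value in our solution. By the Hoffman--Kruskal theorem \cite[Chapter~19]{Schrijver}, the resulting polytope has integral vertices. Our solution is the expectation of a random vertex.

Every vertex satisfies the lower bounds in~\eqref{eq:box}. Each of the at most $LS$ upper bounds, with $\xi$ removed, is violated with probability at most $\xi$. As $LS\xi<1$, some vertex satisfies all of them. Since $(a_i)$ is nondecreasing, these bounds remain true when each $z$ in~\eqref{eq:box} is replaced by its rounded value. Run the program with the rounded values as choices. By induction, register $s$ after step $k$ is at most the coordinate $u_j$ of the vertex, so the run never fails.
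\end{proof}

\section{Proofs of the lemmas of Section~\ref{sec:large}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $f(Q)=\sum_{e\in Q}f_e$. Every arc is active for at least $\pi$ time units within a fixed interval of length $O(1)$. Integrating~\eqref{eq:lp} gives $f(\A)=O(S)$. Since the graph is acyclic, $f_e\leq1$ for all $e$.

We first replace~\eqref{eq:lp} by few constraints. Put $\mu=\sqrt{S\log M}$. Sort the arcs by the time at which they become active. Select initial segments of this order, including $\emptyset$ and $\A$, such that the $f$-values of consecutive ones differ by at most $\mu+1$. Do the same for the times at which the arcs cease to be active. A greedy selection gives in total a family $\Q$ of $q=O(S/\mu+1)$ sets. Suppose that $E\subseteq\A$ satisfies
\begin{equation}\label{eq:disc}
\big||E\cap Q|-f(Q)\big|\leq q\qquad\text{for all }Q\in\Q.
\end{equation}
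Every initial segment of either order lies between two consecutive selected ones, and so satisfies the same inequality with $q+\mu+1$ in place of $q$. The arcs active at a given time form the difference of two nested sets, each an initial segment of one of the orders. Hence at most $S+2(q+\mu+1)$ arcs of $E$ are active simultaneously.

Decompose $f$ into at most $|\A|$ paths $P$ with positive weights $\lambda_P$ summing to $1$. A \emph{cell} is an interval $(y,y']$ between consecutive elements of $Y$, and a \emph{block} is an interval that is a union of cells. For a block $I$, let $n_Q(I,P)$ be the number of arcs of $P$ that belong to $Q$ and have their head in $I$. Let $\omega(I,P)$ be the integral over $I$ of the departure times given to the users by $P$. Both quantities are additive in $I$. We maintain a partition of $(0,\Lambda]$ into blocks, with a probability vector $(\lambda_{I,P})_P$ for each block, such that
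\begin{equation}\label{eq:inv}
\sum_{I,P}\lambda_{I,P}\,n_Q(I,P)=f(Q)\qquad\text{for all }Q\in\Q,
\end{equation}
and such that the cost $\sum_{I,P}\lambda_{I,P}\,\omega(I,P)$ never increases. Initially there is one block, with the vector $(\lambda_P)$.

Call a block \emph{mixed} if its vector has at least two positive coordinates. Suppose that there are $m>q$ mixed blocks. Their positive coordinates number at least $2m>m+q$. Some nonzero perturbation of these coordinates therefore preserves~\eqref{eq:inv} and the sum in each block. Follow it, in a direction that does not increase the cost, until a coordinate vanishes. By repeating this we reach at most $q$ mixed blocks.

Now cut each mixed block having several cells into two halves, with numbers of cells as equal as possible, and give its vector to both. Reduce again to at most $q$ mixed blocks, and iterate. A block that is not mixed is never modified. After $\lceil\log|Y|\rceil$ iterations, there are at most $1+q\lceil\log|Y|\rceil$ blocks, and the at most $q$ mixed ones are single cells.

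For each block $I$, choose a path $P_I$ minimizing $\omega(I,P)$ in the support of its vector. Let $E$ consist, over all $I$, of the arcs of $P_I$ with head in $I$. For a single cell we have $n_Q(I,P)\in\{0,1\}$, so~\eqref{eq:inv} implies~\eqref{eq:disc}.

The batches of the final plan are the nonempty intersections of each block $I$ with the batches of $P_I$, and they keep their departure times. Such a truncation preserves the constraints on a batch and can only shrink its period of activity. Every user leaves as in one of the paths $P$, so $\gmax$ does not increase. The bound on the cost shows that $\gave$ does not increase. In each block, all batches except possibly the last come from arcs of $E$ with head in that block. The width is thus at most
$$S+2(q+\mu+1)+1+q\lceil\log|Y|\rceil=S+O\big(\sqrt{S\log M}+\log M\big).$$
The procedure consists of polynomially many Gaussian eliminations on systems of polynomial size, all degrees being absolute.
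\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\emph{Average waiting time.} It suffices to prove $OPT(S-1)\leq OPT(S)+O(1/S^2)$ for large $S$, and to apply this $r$ times. Take an optimal solution as in Proposition~\ref{prop:finite}, and index the departures by round and shuttle. For $s<S$, put
$$Z_s=\sum_{k=1}^K(x_{k,s}+x_{k,s+1}),\qquad\Gamma_s=\sum_{k=1}^K(d_{k,s+1}-d_{k,s}).$$
These numbers are nonnegative, and $\sum_s(Z_s+\Gamma_s)\leq2\Lambda+H$. Fix $s$ with $Z_s+\Gamma_s=O(1/S)$.

In each round $k$, merge the users of shuttles $s$ and $s+1$ into one batch leaving at time $d_{k,s+1}+\nu\sum_{i\leq k}x_{i,s}$. Its load is at most $Z_s$, which is at most $C$ for large $S$. Its loading starts at $\ell_{k,s+1}+\nu\sum_{i<k}x_{i,s}$. This is no earlier than the arrival of its last user, and at least $\pi$ after the previous merged departure. Discarding empty batches, we get a plan of width at most $S-1$. Only $Z_s$ users are delayed, each by at most $\Gamma_s+\nu Z_s$. So $\gave$ increases by $O(1/S^2)$, and Claim~\ref{claim:plan} concludes.

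\smallskip
\emph{Maximum waiting time.} Put $h=OPT(S)$ and $R(y)=\bt(y)+\nu y$. By~\eqref{eq:alpha}, the map $R$ is continuous. The maximum waiting time in a batch $(y,y']$ is at least $R(y')-R(y)$, with equality if loading starts at time $\bt(y')$. Cutting $(0,\Lambda]$ into $S$ intervals with equal increments of $y+\bt(y)$ gives a plan with $S$ batches when $S$ is large. Hence $h=O(1/S)$.

Take the plan of an optimal solution, which has at most $N$ batches. Divide these into $O(\sqrt S)$ groups of $b=\lceil\sqrt S\rceil$ consecutive batches, the last group being possibly smaller. The \emph{span} of a group with users $(y,y']$ is $[\bt(y),\bt(y')]$. The spans cover $[0,T]$, have disjoint interiors, and have length at most $bh=O(1/\sqrt S)$. Call a group \emph{loose} if it has $b$ batches, a total load at most $C$, and a span longer than $2h$. The spans of the other groups have total length at most
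$$O(\sqrt S)\cdot2h+(\Lambda/C+1)\,bh=O(1/\sqrt S).$$

Let $p\leq b/2$ be a positive integer, to be chosen. Replace each loose group by $b-p$ batches with equal increments of $R$, each starting to load when its last user arrives. Capacities are respected, and the new plan has maximum waiting time at most $hb/(b-p)\leq2h$.

We bound the number of batches of the new plan active at a time $t$. Every old or new batch of a group with span $[\sigma,\sigma']$ satisfies $\sigma\leq\ell\leq d\leq\sigma'+2h$. There are three cases for a loose group.
\begin{itemize}
\item If $\sigma'+2h\leq t<\sigma+\pi$, all its old batches were active at $t$, and the replacement saves $p$. Let $m(t)$ be the number of such groups.
\item If $t<\sigma$ or $t\geq\sigma'+2h+\pi$, none of its new batches is active at $t$.
\item Otherwise its span meets $[t-2h,t]$ or $[t-\pi-2h,t-\pi]$. Loose spans are longer than $2h$, so this happens for at most four groups.
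\end{itemize}
At most $S+4b-p\,m(t)$ batches are thus active at $t$.

Let $t_0=\min(T,\pi)/2$. No activity ends before time $\pi$, and none begins after $T+2h$. The width is therefore attained at some $t\in[t_0,T+2h]$. For such a $t$ and large $S$, the interval $[t-t_0,t-2h]$ lies in $[0,T]$, and every loose group whose span is contained in it counts in $m(t)$. These spans have total length at least $t_0-O(1/\sqrt S)$, and each has length $O(1/\sqrt S)$. Hence $m(t)\geq c_0\sqrt S$ for a constant $c_0>0$.

Choose $p=\lceil(r+4b)/(c_0\sqrt S)\rceil$, so that the width is at most $S-r$. Since $\sqrt S\leq r\leq S^{2/3}$, we have $p=O(r/\sqrt S)$, and $p\leq b/2$ for large $S$. Claim~\ref{claim:plan} gives
$$OPT(S-r)\leq h+\frac{hp}{b-p}=h+O(r/S^2).$$
\end{proof}

\end{document}
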